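\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{How Much High-Frequency Data Does Jump Removal Need?\\ Sharp Sampling Frontiers for Explosiveness Tests with L\'evy Jumps and Bounded Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test for explosive asset prices of Boswijk, Yu and Zu extracts the continuous part of the price from $M$ returns in each of $n$ periods, and assumes $M/n\to\infty$. We determine how large $M$ has to be. Our model has bounded stochastic volatility, a drift of order $n^{-1/2}$, and L\'evy jumps of unknown law and arbitrary activity. The aim is to recover the continuous part, up to a linear trend, with error $o_p(\sqrt n)$. With exogenous volatility, $M\to\infty$ is enough. Under arbitrary leverage, with jumps independent of the continuous part, the condition is $M/\log n\to\infty$. If volatility may also react to jumps, it is $M/\sqrt n\to\infty$. The last two conditions are sufficient and, in the minimax sense, necessary. On the logarithmic frontier we obtain the exact local minimax risk. It equals the risk of an oracle that removes only the jumps larger than $\bar\sigma\sqrt{2\log n/M}$, where $\bar\sigma$ is the volatility bound. Under further regularity of the volatility, our filters give an explosiveness test with a nuisance-parameter-free null limit. It is asymptotically equivalent to the same test computed from the unobserved continuous price and volatility.
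\end{abstract}

\noindent Keywords: Explosiveness; Jump filtering; Leverage effect; Co-jumps; Minimax risk.

\section{Introduction}

Since Phillips, Wu and Yu (2011, PWY hereafter), asset price bubbles have commonly been sought with recursive right-tailed unit root tests. Stochastic volatility and jumps can distort these tests badly. Boswijk, Yu and Zu (2024, BYZ hereafter) address both problems with high-frequency data. They discard returns above a threshold, divide each period's remaining return by its realized volatility, and apply the PWY test to the cumulated series.

Their theory covers compound Poisson jumps and excludes leverage. It also needs the number $M$ of returns per period to dominate the number $n$ of periods, and data sets rarely have this shape. In their cryptocurrency study $M=288$ and $n$ exceeds 1,300. In their stock index study $M$ is about 21 and $n=186$. The condition arises because truncation leaves a small bias in every return, and a test about the drift adds these biases over the whole sample. Polynomial conditions of this kind are common in long-span inference for jump diffusions. This raises the question of whether they reflect a limit of the data or a limit of truncation.

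In this study we answer the question for bounded volatility, local drift, and L\'evy jumps of unknown law. We ask when the continuous part of the log price can be recovered, up to a linear trend, with an error negligible relative to its own size $\sqrt n$. The answer depends on what the volatility is allowed to react to.
\begin{center}
\begin{tabular}{lll}
\toprule
Volatility may react to & Condition & Status\\
\midrule
no price shocks & $M\to\infty$ & sufficient\\
Brownian shocks (leverage) & $M/\log n\to\infty$ & necessary and sufficient\\
Brownian shocks and jumps & $M/\sqrt n\to\infty$ & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{center}
The jumps may be asymmetric, may have infinite variation, and need have no moments. The volatility need not be continuous, Markovian or stationary.

Our main result concerns the second row, where the requirement falls from $n$ to $\log n$ even though leverage is allowed. The filter that achieves this does not estimate the jump law. It uses the fact that the same law is convolved into every part of the sample, so that it cancels when two parts are compared in a suitable way. When $M$ is proportional to $\log n$, we show that this filter approaches the exact local minimax risk. The jumps that can be removed are those exceeding $\bar\sigma\sqrt{2\log n/M}$, which is the size of the largest diffusive return in a sample with volatility $\bar\sigma$. Smaller jumps contribute their full variance to the risk of every method, even when they are many standard deviations of a single return.

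Three restrictions should be kept in mind. The jump law is constant over time, as in BYZ. Unlike the null theory of BYZ, we assume bounded volatility and give up the linear trend, which our model does not identify. Finally, the lower bounds are minimax statements: their least favorable volatility processes depend on $n$ and are not continuous in time.

The paper is connected to three lines of work. First, the threshold method of Mancini (2009) is used for drift estimation by Shimizu and Yoshida (2006), whose sampling condition is $M/n\to\infty$ in our notation. Gloter, Loukianova and Mai (2018) recover integrals against the continuous part of an ergodic jump diffusion, including the trend. For a bounded L\'evy density they need $M$ to grow slightly faster than $\sqrt n$. Amorino and Gloter (2020) need no rate condition when exact conditional moments of a specified Markov model are available. Their explicit version allows any polynomial rate for smooth coefficients and a smooth finite L\'evy density. We have neither a model for the volatility nor smoothness of the jump law, and we prove matching lower bounds. Second, Gonz\'alez C\'azares and Ivanovs (2021) recover the Brownian part of a L\'evy process up to a linear trend, which is the notion of recovery used here. Their span is fixed and their volatility is constant, so the accumulation of a time-varying bias does not arise. Third, our filters adapt known ideas. Jacod and Todorov (2014) use characteristic functions against jumps of infinite variation. Delaigle and Hall (2016) exploit the invariance of the phase under symmetric noise. Eliminating a common convolution factor through a cross relation comes from blind channel identification; see Xu, Liu, Tong and Kailath (1995).

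Section 2 sets out the model and the filters. Section 3 gives the frontiers and the exact risk. Section 4 turns to explosiveness testing, and Section 5 concludes. Lemmas and proofs are in the two appendices.

We write $\Rightarrow$ for weak convergence, $*$ for convolution, and $\id$ for the identity function. For a finite signed measure $G$, we put $\langle f,G\rangle=\int f\,\dd G$ and $\widetilde G(u)=\int e^{\ii ux}G(\dd x)$. Measures are identified with their densities.

\section{The Model, Sampling Scheme, and Filter Construction}

\subsection{The Model and Three Forms of Feedback}

The low-frequency period is the unit of time. On a filtered probability space, the log price is
\begin{equation}
z_t=y_t+J_t,\qquad \dd y_t=\mu_t\,\dd t+\sigma_t\,\dd W_t,\qquad 0\leqslant t\leqslant n,
\end{equation}
with $y_0$ fixed. Relative to the filtration, $W$ is a Brownian motion, $J$ is a L\'evy process with no Gaussian part, and $\mu$ and $\sigma$ are progressively measurable. Put $h=1/M$, $N=nM$ and $t_j=jh$. The data are the returns
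\[
Z_j=Y_j+L_j,\qquad Y_j=y_{t_j}-y_{t_{j-1}},\qquad L_j=J_{t_j}-J_{t_{j-1}},\qquad j=1,\ldots,N.
\]
We denote the law of $L_j$ by $\Pi$. The whole model may change with $n$, subject to the following assumptions.
\begin{description}
\item[A1] For constants $\bar\sigma$ and $\bar\mu$, we have $0<\sigma_t\leqslant\bar\sigma$ and $|\mu_t|\leqslant\bar\mu n^{-1/2}$.
\item[A2] As $n\to\infty$, we have $M\to\infty$ and $J_1\Rightarrow J^0_1$, where $J^0$ is a L\'evy process with no Gaussian part. Its L\'evy measure is denoted by $\nu$.
\end{description}
A2 includes the case of a fixed jump process. We distinguish three nested classes of models.
\begin{description}
\item[$\mathcal E$ (exogenous volatility).] The processes $\sigma$, $W$ and $J$ are independent, and $\mu$ is adapted to the filtration of $(W,\sigma)$.
\item[$\mathcal L$ (leverage).] The process $J$ is independent of $(W,\sigma,\mu)$.
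\item[$\mathcal C$ (co-jumps).] No independence is imposed.
\end{description}

To allow for devolatization later, let $w_j\in[0,1]$ be a weight that is a function of $Z_1,\ldots,Z_{j-1}$. For $0\leqslant k\leqslant N$ define
\begin{equation}
w_{j,k}=w_j\ind\{j\leqslant k\}-\frac1N\sum_{i\leqslant k}w_i,\qquad S_k=\sum_{j=1}^N w_{j,k}Y_j .
\end{equation}
Then $|w_{j,k}|\leqslant1$ and $\sum_jw_{j,k}=0$. With unit weights, $S_k=y_{t_k}-y_0-(k/N)(y_n-y_0)$ is the detrended continuous price. A \emph{filter} is any measurable function $(\hat S_k)_{k\leqslant N}$ of the data. It \emph{separates} a sequence of models if
\[
\max_{k\leqslant N}|\hat S_k-S_k|=o_p(\sqrt n).
\]

\begin{remark}
Detrending cannot be avoided. Starting from $\mu=0$ and moving the term $\bar\mu t/\sqrt n$ from $J$ to $y$ preserves A1, A2 and the data, but changes $y_n$ by $\bar\mu\sqrt n$.
\end{remark}

\subsection{Three Filters}

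Fix a smooth, compactly supported function $\psi_1$ with $\psi_1(x)=x$ on $[-1,1]$ and $0\leqslant\psi_1(x)/x\leqslant1$ elsewhere. For a threshold $r>0$ let $\psi(x)=r\psi_1(x/r)$. The \emph{truncation filter} is
\begin{equation}
\hat S_k=\sum_{j=1}^N w_{j,k}\,\psi(Z_j).
\end{equation}
Its weakness is that $\E\psi(Z_j)$ contains a term of about $\frac12h^2\sigma^2\int\psi''\dd\nu$. This term moves with the volatility, so detrending does not remove it, and over the sample it can add up to order $nh$.

When volatility is exogenous, the Brownian part of a return is symmetric and does not affect the phase of the characteristic function. The jumps add the same phase to every return. This suggests the \emph{phase filter}
\begin{equation}
\hat S_k=\frac rN\sum_{j\leqslant k}\sum_{i=1}^N w_j\sin\Big(\frac{Z_j-Z_i}{r}\Big).
\end{equation}

Leverage destroys the symmetry, and a different device is needed. Define
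\[
P_k=\frac1N\sum_j w_{j,k}\delta_{Z_j},\quad P=\frac1N\sum_j\delta_{Z_j},\quad
Q_k=\frac1N\sum_j w_{j,k}\delta_{Y_j},\quad Q=\frac1N\sum_j\delta_{Y_j}.
\]
The first two measures are observed, and the target is $S_k=N\langle\id,Q_k\rangle$. In the class $\mathcal L$ we have $P_k\approx Q_k*\Pi$ and $P\approx Q*\Pi$, and therefore $P_k*Q\approx P*Q_k$. The jump law has disappeared from this relation. The relation does not identify $(Q_k,Q)$, but we shall see that all its light-tailed solutions lead to the same first moment.

Let $K=nM^3$. Call a pair $(A,B)$ \emph{admissible} if $B$ is a probability measure, $A$ is a signed measure, and
\begin{equation}\label{adm}
A(\R)=0,\qquad |A|\leqslant B,\qquad \int|x|\,B(\dd x)\leqslant h^{1/3},\qquad \int K^{|x|/r}B(\dd x)\leqslant K^{1/4}.
\end{equation}
Put $\|G\|_*^2=\int|\widetilde G(u)|^2(1+u^2)^{-1}\dd u$. Choose an admissible pair $(A_k,B_k)$ for which $\|P_k*B-P*A\|_*$ is within $N^{-1/2}$ of its infimum. The squared criterion is quadratic and the constraints are linear, so the problem is convex. A measurable choice exists by separability. The \emph{convolution filter} is
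\begin{equation}\label{conv}
\hat S_k=N\big\{\langle\id,A_k\rangle+\langle\psi,\;P_k*B_k-P*A_k\rangle\big\}.
\end{equation}
The pair $(0,\delta_0)$ would return the truncation filter, so (\ref{conv}) is truncation with a fitted bias correction. None of the three filters uses $\bar\sigma$ or the jump law.

\section{Sampling Frontiers}

\begin{theorem}\label{thm1}
Let A1 and A2 hold, with any weights as in Section 2.
\begin{enumerate}[(i)]
\item The phase filter with $r=h^{1/4}$ separates every sequence of models in $\mathcal E$.
\item If $M/\log n\to\infty$, the convolution filter with $r=(h\log K)^{1/4}$ separates every sequence in $\mathcal L$.
\item If $M/\sqrt n\to\infty$, the truncation filter with $r=(nh^2)^{1/8}$ separates every sequence in $\mathcal C$.
\end{enumerate}
\end{theorem}

The next result shows that the last two conditions cannot be weakened, even if the jump law is known and there is no drift. Fix $0<\sigma_0<\bar\sigma$, and call $z=\sigma_0W+J$ the \emph{benchmark}.

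\begin{theorem}\label{thm2}
Let $M\to\infty$, and let $J$ be fixed with $\nu(\dd x)\geqslant\lambda_0\,\dd x$ on a neighborhood of zero, for some $\lambda_0>0$. Take unit weights, any filter that separates the benchmark, and any $F\in C^1[0,1]$ with $F(0)=F(1)=0$.
\begin{enumerate}[(i)]
\item If $M=O(\log n)$, there are models in $\mathcal L$ with the same jump law, $\mu=0$ and $\sup_t|\sigma_t-\sigma_0|\to0$, under which
\begin{equation}\label{spur}
\max_{k\leqslant N}\big|\hat S_k-S_k-\sqrt n\,F(k/N)\big|=o_p(\sqrt n).
\end{equation}
\item If $M=O(\sqrt n)$ and $\sup|F'|$ is small enough, (\ref{spur}) holds under some models in $\mathcal C$ with the same jump law, $\mu=0$, and $\sigma$ independent of $W$. If $M=o(\sqrt n)$, no restriction on $F'$ is needed.
\end{enumerate}
These models satisfy A1 for large $n$. Both statements also hold along subsequences. Hence the rate conditions in Theorem \ref{thm1}(ii) and (iii) are necessary.
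\end{theorem}

The condition on $\nu$ holds for Gaussian jump sizes and for two-sided stable and tempered stable processes.

We now describe the logarithmic frontier exactly. Take unit weights, fix $\tau\in(0,1)$, and let $k=\lfloor\tau N\rfloor$. Let the loss $\ell\geqslant0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Let $\mathcal L_n(\delta)$ consist of the models in $\mathcal L$ with $0<\sigma_t\leqslant\bar\sigma$ and $|\mu_t|\leqslant1$ for which the L\'evy distance between the laws of $J_1$ and $J_1^0$ is less than $\delta$. The local minimax risk is
\[
\mathcal R_n(\delta)=\inf_{\hat S}\ \sup_{\mathcal L_n(\delta)}\E\,\ell\big(n^{-1/2}(\hat S_k-S_k)\big),
\]
where the infimum is over all filters.

\begin{theorem}\label{thm3}
Suppose that $(\log n)/M\to c\in(0,\infty)$, and put $r_*=\bar\sigma\sqrt{2c}$. Let $J^0$ be any L\'evy process with no Gaussian part and with $\nu(\{-r_*,r_*\})=0$. Then, with $\zeta\sim N(0,1)$,
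\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)=\E\,\ell\big(\sqrt{\tau(1-\tau)v}\;\zeta\big),\qquad v=\int_{|x|\leqslant r_*}x^2\,\nu(\dd x).
\]
The convolution filter comes arbitrarily close to this value when $r$ is fixed slightly above $r_*$ and the support of $\psi_1$ is close to $[-1,1]$. The lower bound uses only drifts of order $n^{-1/2}$.
\end{theorem}

\begin{remark}
The limit is the risk of an oracle that deletes every jump above $r_*$ and leaves the others in the price. The threshold $r_*$ stays fixed while the standard deviation of a diffusive return tends to zero. A jump of size $r_*/2$ therefore stands far out from a typical return, and Theorem \ref{thm1}(i) removes it when volatility is exogenous. Under leverage it cannot be removed.
\end{remark}

\begin{remark}
The constant reflects ignorance of the jump law. If that law is known, the smaller threshold $r_*/\sqrt2$ can be approached; see Remark \ref{known} in Appendix A. The lower bound must therefore move the jump law as well. We perturb the jump law and the tails of the diffusive returns by about $n^{-1/4}$ each. The first-order effect of the change in the jump law is cancelled. What remains is the convolution of the two perturbations, which has size about $n^{-1/2}$ and reaches twice as far as either.
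\end{remark}

\section{Testing Explosiveness}

As in BYZ, let $\mu_t=\kappa y_t\ind\{t>\tau_1n\}$, and consider $\mathcal H_0:\kappa=0$ against the local alternatives $\kappa=c_1/n$ with $c_1>0$. Devolatization requires one more assumption.
\begin{description}
\item[A3] We have $\sigma_t\geqslant\underline\sigma>0$, where $\underline\sigma$ and $\bar\sigma$ are known but need not be tight. The average $n^{-1}\int_0^n\sigma_t^{-2}\dd t$ converges in probability to a constant, and
$\sup_{0\leqslant s\leqslant2\sqrt h}n^{-1}\int_s^n\E|\sigma_t-\sigma_{t-s}|\,\dd t\to0$.
\end{description}
A3 holds for any fixed stationary ergodic volatility with values in $[\underline\sigma,\bar\sigma]$, however rough. It also allows deterministic trends and breaks.

Put $I_t=\int_0^t\sigma_s^{-2}\dd s$ and $U_t=\int_0^t\sigma_s^{-2}\dd y_s$, and define $t(\tau)$ by $I_{t(\tau)}=\tau I_n$. An observer of $y$ and $\sigma$ could form the pseudo-sample
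\[
x^*(\tau)=I_n^{-1/2}\big(U_{t(\tau)}-\tau U_n\big),\qquad 0\leqslant\tau\leqslant1 .
\]
This combines inverse variance weighting, as in Harvey, Leybourne and Zu (2019), with a change of clock in the spirit of Cavaliere and Taylor (2008).

For a feasible version, let $m=\lfloor\sqrt M\rfloor$. For $j>m$, let $\hat\sigma_j^2$ be the point of $[\underline\sigma^2,\bar\sigma^2]$ nearest to $(mh)^{-1}\sum_{i=j-m}^{j-1}(Z_i^2\wedge\sqrt h)$. For $j\leqslant m$, set $\hat\sigma_j^2=\bar\sigma^2$. Run a filter with the weights $w_j=\underline\sigma^2/\hat\sigma_j^2$ and define
\[
\hat I_k=h\sum_{j\leqslant k}\hat\sigma_j^{-2},\qquad k(\tau)=\min\{k:\hat I_k\geqslant\tau\hat I_N\},\qquad x(\tau)=\frac{\hat S_{k(\tau)}-\tau\hat S_N}{\underline\sigma^2\,\hat I_N^{1/2}} .
\]
With $0<\tau_0<1$ and $\bar x_\tau=\tau^{-1}\int_0^\tau x(s)\dd s$, the PWY functional is
\[
\mathrm{PWY}(x)=\sup_{\tau_0\leqslant\tau\leqslant1}\frac{\frac12(x(\tau)^2-\tau)-x(\tau)\bar x_\tau}{\big(\int_0^\tau(x(s)-\bar x_\tau)^2\dd s\big)^{1/2}} .
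\]

\begin{theorem}\label{thm4}
Let $\sigma_t\leqslant\bar\sigma$, and let A2 and A3 hold. Let the class, the rate condition and the filter be those of any one part of Theorem \ref{thm1}. Under $\mathcal H_0$ and under the local alternatives,
\[
\sup_\tau|x(\tau)-x^*(\tau)|=o_p(1),\qquad \mathrm{PWY}(x)-\mathrm{PWY}(x^*)=o_p(1).
\]
Under $\mathcal H_0$, we have $x\Rightarrow B^\circ$ and $\mathrm{PWY}(x)\Rightarrow\mathrm{PWY}(B^\circ)$, where $B^\circ$ is a standard Brownian bridge.
\end{theorem}

The limit is free of nuisance parameters. Because of the detrending, its quantiles differ from those tabulated by PWY.

\begin{remark}
Below the frontier, jump removal can create bubbles. In the setting of Theorem \ref{thm2}(i), the filtered path $\hat S_{\lfloor\tau N\rfloor}/(\sigma_0\sqrt n)$ converges to $B^\circ+F/\sigma_0$ under models that satisfy $\mathcal H_0$. Take $F(\tau)=a\tau^3$ on $[0,\tau_0]$. As $a\to\infty$, the numerator of the PWY ratio at $\tau_0$ grows like $a^2\tau_0^6/(4\sigma_0^2)$, while its denominator is of order $a$. So for any fixed critical value, the null rejection probability can be made arbitrarily close to one. This happens for every filter that works in the benchmark, and with a volatility that is uniformly close to a constant.
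\end{remark}

\section{Conclusion}

With bounded volatility, local drift and L\'evy jumps, the amount of high-frequency data needed to recover the detrended continuous price is governed by feedback from prices to volatility. Without feedback, no relation between $M$ and $n$ is needed. Leverage puts the frontier at $\log n$, and a reaction to jumps puts it at $\sqrt n$. All three requirements are far weaker than $M/n\to\infty$. The results are asymptotic, and the finite-sample behavior of the filters has not been studied here.

\section*{Appendix A: Lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Constants $C$ may change between occurrences, and all bounds are for large $n$. Write $\widetilde\Pi(u)=e^{h\Psi(u)}$, and let $\cl(x)$ be the point of $[-h^{1/4},h^{1/4}]$ nearest to $x$. Define $\check\psi$ by $\psi(x)=\int\check\psi(u)e^{\ii ux}\dd u$. Since $\check\psi(u)=r^2\check\psi_1(ru)$, for bounded $r$ and $p\geqslant0$ we have
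\begin{equation}\label{four}
\int|\check\psi|(1+|u|)^p\,\dd u\leqslant Cr^{1-p},\qquad \int|\check\psi|^2(1+u^2)^3\,\dd u\leqslant Cr^{-3}.
\end{equation}
If $d_j$ are martingale differences in a filtration for which $w_j$ is predictable, Doob's inequality gives
\begin{equation}\label{doob}
\E\max_k\Big|\sum_jw_{j,k}d_j\Big|^2\leqslant C\sum_j\E|d_j|^2 .
\end{equation}

\begin{lemma}\label{levy}
Let A2 hold, with $\sigma_t\leqslant\bar\sigma$ and $|\mu_t|\leqslant1$.
\begin{enumerate}[(a)]
\item For each $\epsilon>0$ there is $C_\epsilon$ such that $|\Psi(u)|\leqslant\epsilon u^2+C_\epsilon$ for all $u$ and all large $n$.
\item If $r\to0$, then $\sup_{s\leqslant h}\E(J_s^2\wedge r^2)=o(h)$.
\item We have $\max_j\E(\cl(Z_j)-Y_j)^2=o(h)$. The same holds with $\psi$ in place of $\cl$ if $h^{1/4}\leqslant r\to0$.
\item For fixed $r$, we have $h^{-1}\operatorname{Var}\psi(L_1)\to\int\psi^2\dd\nu$.
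\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_n$ be the L\'evy measure of $J$. By the convergence criterion for infinitely divisible laws (Sato, 1999, Theorem 8.7), A2 implies three facts. The drift coefficients are bounded, $\nu_n(|x|>\delta)$ is bounded for each $\delta>0$, and $\lim_{\delta\downarrow0}\limsup_n\int_{|x|\leqslant\delta}x^2\dd\nu_n=0$. Splitting the L\'evy--Khintchine integral at a small $\delta$ gives $|\Psi(u)|\leqslant\epsilon u^2/2+C(1+|u|)$, and (a) follows.

Since $x^2\wedge1\leqslant C\int_0^1(1-\cos ux)\dd u$, part (a) yields $\E(J_s^2\wedge r^2)\leqslant Ch(\epsilon+C_\epsilon r^2)$. This proves (b).

For (c), note that $|\psi(Z_j)-Y_j|\leqslant C(|L_j|\wedge r)+|Y_j|\ind\{|Y_j|>r\}$. Now use (b) and $\E Y_j^4/r^2\leqslant Ch^{3/2}$. The same inequality holds for $\cl$ with $r=h^{1/4}$.

For (d), let $f$ be smooth and compactly supported with $f(0)=0$. Then $h^{-1}\E f(L_1)=\int\check f\,h^{-1}(e^{h\Psi}-1)\dd u$. By (a) and dominated convergence, this tends to the generator of $J^0$ applied to $f$ at zero. For $f=\psi^2$ the limit is $\int\psi^2\dd\nu$. For $f=\psi$ we get $\E\psi(L_1)=O(h)$.
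\end{proof}

The next lemma is the key to the upper bounds. It says that the convolution filter acts as if the threshold had been applied to the jumps alone.

\begin{lemma}\label{key}
Consider models in $\mathcal L$ that satisfy A2, $\sigma_t\leqslant\bar\sigma$ and $|\mu_t|\leqslant1$. Suppose that $h^{1/4}\leqslant r\leqslant C$ and $\limsup_n2\bar\sigma^2h\log K/r^2<1$. Then the convolution filter satisfies
\[
\max_k\Big|\hat S_k-S_k-\sum_jw_{j,k}\psi(L_j)\Big|=o_p(\sqrt n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the true pair is admissible.} Let $\vartheta=r^{-1}\log K$, so that $\vartheta h$ is bounded. The exponential martingale inequality gives, for some $\gamma>0$,
\[
\E e^{\vartheta|Y_j|}\leqslant2e^{\vartheta h+\vartheta^2\bar\sigma^2h/2}\leqslant CK^{\bar\sigma^2h\log K/(2r^2)}\leqslant CK^{1/4-2\gamma}.
\]
Also $\E|Y_j|\leqslant C\sqrt h$. By Markov's inequality, with probability tending to one,
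\begin{equation}\label{event}
\int e^{\vartheta|x|}\dd Q\leqslant K^{1/4-\gamma},\qquad\int|x|\,\dd Q\leqslant h^{1/3}.
\end{equation}
On this event $(Q_k,Q)$ is admissible for every $k$.

\emph{Step 2: sampling noise.} Put $\Xi_k=P_k-Q_k*\Pi$ and $\Xi=P-Q*\Pi$. Then
\[
\widetilde\Xi_k(u)=N^{-1}\sum_jw_{j,k}e^{\ii uY_j}\big(e^{\ii uL_j}-\widetilde\Pi(u)\big),
\]
and $\widetilde\Xi$ has the same form with $w_{j,k}$ replaced by one. Since $J$ is independent of $y$, the factors multiplying $w_{j,k}$ are martingale differences for the $\sigma$-fields generated by $(y,L_1,\ldots,L_j)$. Their variance is $1-|\widetilde\Pi(u)|^2\leqslant\min(1,2h|\Psi(u)|)$. Hence
\begin{equation}\label{noise}
\E\max_k|\widetilde\Xi_k(u)|^2+\E|\widetilde\Xi(u)|^2\leqslant CN^{-1}\min\{1,h(1+u^2)\}.
\end{equation}
Define
\[
R_k=P_k*B_k-P*A_k,\qquad D_k=Q_k*B_k-Q*A_k,\qquad V_k=\Xi_k*B_k-\Xi*A_k,
\]
so that $R_k=\Pi*D_k+V_k$. Convolution with a measure of total variation at most one does not increase $\|\cdot\|_*$. Moreover, $P_k*Q-P*Q_k=\Xi_k*Q-\Xi*Q_k$. Step 1, the choice of $(A_k,B_k)$ and (\ref{noise}) therefore give
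\begin{equation}\label{fit}
\max_k\big(\|R_k\|_*+\|V_k\|_*\big)=O_p(N^{-1/2}).
\end{equation}

\emph{Step 3: decomposition of the error.} Fix $\epsilon>0$ so small that $\epsilon h\log K/(2r^2)\leqslant\gamma$. Let $\psi_\epsilon=\psi*N(0,\epsilon h)$, and define a function $\chi$ through
\[
\check\chi(u)=\check\psi(u)\exp\{-\epsilon hu^2/2-h\Psi(u)\}.
\]
By Lemma \ref{levy}(a), the exponent has real part at most $Ch$ and modulus at most $Ch(1+u^2)$. Thus $|\check\chi-\check\psi|\leqslant Ch(1+u^2)|\check\psi|$. By construction, $\langle\chi,\Pi*D_k\rangle=\langle\psi_\epsilon,D_k\rangle$. Since $Q_k$ and $A_k$ have mass zero, $\langle\id,D_k\rangle=S_k/N-\langle\id,A_k\rangle$. It follows that
\begin{equation}\label{three}
\hat S_k-S_k=N\langle\psi,V_k\rangle+N\langle\psi-\chi,R_k-V_k\rangle+N\langle\psi_\epsilon-\id,D_k\rangle .
\end{equation}

\emph{Step 4: the last two terms.} By the Cauchy--Schwarz inequality, (\ref{four}) and (\ref{fit}), the second term in (\ref{three}) is $O_p(\sqrt N\,hr^{-3/2})=O_p(\sqrt n\,h^{1/8})$, uniformly in $k$.

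For the third term, $\vartheta r\geqslant1$ implies $|\psi(x)-x|\leqslant|x|\ind\{|x|>r\}\leqslant re^{\vartheta(|x|-r)}$. Convolving with $N(0,\epsilon h)$ gives
\begin{equation}\label{tail}
|\psi_\epsilon(x)-x|\leqslant2re^{-\vartheta r+\vartheta^2\epsilon h/2}\,e^{\vartheta|x|}.
\end{equation}
The factor in front of $e^{\vartheta|x|}$ is at most $2rK^{-1+\gamma}$. We also have $|D_k|\leqslant2Q*B_k$. By (\ref{adm}) and (\ref{event}), the third term is at most
\[
4rN\,K^{-1+\gamma}K^{1/4-\gamma}K^{1/4}=4rNK^{-1/2}=4r\sqrt{nh}.
\]

\emph{Step 5: the first term.} We have $\langle\psi,V_k\rangle=\int\check\psi\,(\widetilde\Xi_k\widetilde B_k-\widetilde\Xi\widetilde A_k)\dd u$. By (\ref{adm}), both $|\widetilde B_k(u)-1|$ and $|\widetilde A_k(u)|$ are at most $|u|h^{1/3}$. So (\ref{four}) and (\ref{noise}) give
\[
\E\max_kN|\langle\psi,V_k-\Xi_k\rangle|\leqslant C\sqrt n\,h^{1/3}/r=o(\sqrt n).
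\]
Finally,
\[
N\widetilde\Xi_k(u)-\sum_jw_{j,k}e^{\ii uL_j}=\sum_jw_{j,k}(e^{\ii uY_j}-1)\big(e^{\ii uL_j}-\widetilde\Pi(u)\big).
\]
By (\ref{doob}), the maximum over $k$ of the right side has second moment at most $Cnh(1+u^2)^2$. Integrating against $\check\psi$ shows that $N\langle\psi,\Xi_k\rangle=\sum_jw_{j,k}\psi(L_j)+O_p(\sqrt{nh}/r)$, uniformly in $k$.
\end{proof}

\begin{remark}\label{known}
If $\Psi$ is known, then $N\langle\chi,P_k\rangle$ is a filter. Its error is $N\langle\psi,\Xi_k\rangle+N\langle\chi-\psi,\Xi_k\rangle+N\langle\psi_\epsilon-\id,Q_k\rangle$. The first two terms are handled as above. By (\ref{tail}) with $\vartheta=r/(\bar\sigma^2h)$, the last is $O_p\big(N\exp\{-r^2(1-\epsilon/\bar\sigma^2)/(2\bar\sigma^2h)\}\big)$. When $h\log n\to c$ and $\epsilon$ is small, the expansion in Lemma \ref{key} thus holds for any fixed $r>\bar\sigma\sqrt c$.
\end{remark}

The lower bounds rely on the following quantitative form of the embedding of Bass (1983).

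\begin{lemma}\label{bass}
Let $\varphi$ be the $N(0,s^2h)$ density, and let $q$ be a probability density with $|q/\varphi-1|\leqslant\epsilon<1$. There is a process $\sigma$ adapted to $W$, with $\frac{1-\epsilon}{1+\epsilon}\leqslant\sigma_t/s\leqslant\frac{1+\epsilon}{1-\epsilon}$, such that $\langle\id,q\rangle+\int_0^h\sigma_t\dd W_t$ has density $q$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the distribution function of $\varphi$, and let $T$ be the increasing map that transports $\varphi$ to $q$. Then $T$ is locally Lipschitz, with $T'(x)=\varphi(x)/q(T(x))$ almost everywhere. Both $\Phi(x)/\Phi(T(x))$ and $(1-\Phi(x))/(1-\Phi(T(x)))$ belong to $[1-\epsilon,1+\epsilon]$. The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at 0 and 1, so $\varphi(x)/\varphi(T(x))$ lies between these two ratios. Hence $\frac{1-\epsilon}{1+\epsilon}\leqslant T'\leqslant\frac{1+\epsilon}{1-\epsilon}$. The Clark--Ocone formula represents $T(sW_h)$ with the integrand $\sigma_t=s\,\E[T'(sW_h)\mid W_t]$.
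\end{proof}

\section*{Appendix B: Proof of Theorems}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) Put $u=1/r$, so that $u\to\infty$, $u^2h\to0$ and $\widetilde\Pi(u)\to1$. Write $Y_j=G_j+m_j$, where $G_j$ is the stochastic integral and $|m_j|\leqslant Chn^{-1/2}$. Then
\[
e^{\ii uZ_j}/\widetilde\Pi(u)=\cos uG_j+\ii uY_j+e_{1j}+e_{2j}+e_{3j},
\]
where
\[
e_{1j}=e^{\ii uY_j}\big(e^{\ii uL_j}/\widetilde\Pi(u)-1\big),\quad e_{2j}=\ii(\sin uG_j-uG_j),\quad e_{3j}=e^{\ii uY_j}-e^{\ii uG_j}-\ii um_j .
\]
The $e_{1j}$ are martingale differences with variance at most $Ch|\Psi(u)|=o(hu^2)$. Given $\sigma$, $J$ and the past of $W$, the variable $G_j$ is centered normal. So the $e_{2j}$ are martingale differences with variance $O(u^6h^3)=o(hu^2)$. Also $|e_{3j}|\leqslant u^2|m_j|(|G_j|+|m_j|)$, which gives $\sum_j\E|e_{3j}|\leqslant Cu^2\sqrt{nh}=o(u\sqrt n)$. Uniformly in $k$, therefore,
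\[
\widetilde\Pi(u)^{-1}\sum_{j\leqslant k}w_je^{\ii uZ_j}=a_k+\ii ub_k+o_p(u\sqrt n),\qquad a_k=\sum_{j\leqslant k}w_j\cos uG_j,\quad b_k=\sum_{j\leqslant k}w_jY_j .
\]
Here $a_k=\sum_{j\leqslant k}w_j+o_p(N)$ and $b_k=O_p(\sqrt n)$ uniformly. The same expansion holds for $\sum_{i\leqslant N}e^{\ii uZ_i}$, with $a=N+o_p(N)$ and $b=y_n-y_0$. The phase filter is $(Nu)^{-1}$ times the imaginary part of the first sum multiplied by the conjugate of the second. It thus equals
\[
|\widetilde\Pi(u)|^2(b_ka-a_kb)/N+o_p(\sqrt n)=S_k+o_p(\sqrt n).
\]

(ii) We have $h\log K/r^2=r^2\to0$, so Lemma \ref{key} applies. Since $\sum_jw_{j,k}=0$, we may center $\psi(L_j)$. By Lemma \ref{levy}(b) its variance is $o(h)$, and (\ref{doob}) completes the proof.

(iii) Let $\mathcal A$ be the generator of $J$, which multiplies $\check f$ by $\Psi$. Write $\E_{j-1}$ for expectation given the filtration at $t_{j-1}$, and put $X_s=z_{t_{j-1}+s}-z_{t_{j-1}}$ and $g=\mathcal A\psi$. By It\^o's formula, with $\sigma$ and $\mu$ evaluated at $t_{j-1}+s$,
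\[
\E_{j-1}[\psi(Z_j)-Y_j]=\E_{j-1}\int_0^h\Big\{g(X_s)+\tfrac12\sigma^2\psi''(X_s)+\mu\,(\psi'(X_s)-1)\Big\}\dd s .
\]
The last two terms in the integrand are bounded by $C/r$ and vanish unless $|X_s|>r$. By Lemma \ref{levy}(b), this event has conditional probability at most $Ch/r^2$. By (\ref{four}), the functions $g'$, $g''$ and $\mathcal Ag$ are bounded by $Cr^{-3}$. A second use of It\^o's formula gives $|\E_{j-1}g(X_s)-g(0)|\leqslant Chr^{-3}$. Hence
\[
\E_{j-1}[\psi(Z_j)-Y_j]=hg(0)+O(h^2r^{-3}).
\]
The weights $w_{j,k}$ annihilate the constant $hg(0)$. The remainders add up to $O(nhr^{-3})=O(r\sqrt n)$. The martingale part is $o_p(\sqrt n)$ by Lemma \ref{levy}(c) and (\ref{doob}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\varphi$ be the $N(0,\sigma_0^2h)$ density. Put $p_0=\varphi*\Pi$ and $\alpha_j=hn^{-1/2}F'(j/N)$. We shall construct driftless models in which the pairs $(Y_j,Z_j)$ are independent over $j$ and the density $p_j$ of $Z_j$ satisfies, uniformly in $j$,
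\begin{equation}\label{goal}
\int\frac{(p_j-p_0)^2}{p_0}\leqslant\frac{C\alpha_j^2}{h}\leqslant\frac CN,\qquad\langle\cl,p_j-p_0\rangle=\alpha_j(1+o(1)).
\end{equation}
To see that this suffices, let $T_k=\sum_jw_{j,k}\cl(Z_j)$. In the benchmark, $\max_k|T_k-S_k|=o_p(\sqrt n)$ by Lemma \ref{levy}(c) and (\ref{doob}). Hence $\max_k|\hat S_k-T_k|=o_p(\sqrt n)$ there. This last quantity is a function of the data. By (\ref{goal}), the likelihood ratio of the data has a bounded second moment, so the quantity is also $o_p(\sqrt n)$ in the new models. In those models, the same two results give, uniformly in $k$,
\[
T_k-S_k=\sum_jw_{j,k}\langle\cl,p_j-p_0\rangle+o_p(\sqrt n)=\sqrt nF(k/N)+o_p(\sqrt n),
\]
and (\ref{spur}) follows.

For both constructions, take a small $x_0>0$ and write $J=J'+J''$ with independent summands. Here $J'$ is compound Poisson with L\'evy density $\nu'=\lambda_0\ind_{[-x_0,x_0]}$. We repeatedly use the following consequence of the Cauchy--Schwarz inequality, valid for $g>0$ and a finite positive measure $G$:
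\begin{equation}\label{cs}
\int\frac{(f*G)^2}{g*G}\leqslant G(\R)\int\frac{f^2}{g}.
\end{equation}

(i) Since $M=O(\log n)$, we can fix $x_0$ so small that $\varphi\geqslant n^{-1/4}$ on $[-x_0,x_0]$. Let $\Gamma$ be a smooth probability density supported in $[-1,1]$, and put $\Gamma_s=s^{-1}\Gamma(\cdot/s)$. Define
\[
q_j=\varphi+\alpha_j\big(\Gamma_{x_0}'-\Gamma_{\sqrt h}'\big).
\]
This function has integral one and mean zero, and $|q_j/\varphi-1|\leqslant Cn^{-1/4}$. Apply Lemma \ref{bass} on each sampling interval, independently of $J$. This gives a driftless model in $\mathcal L$ with $\sigma_t=\sigma_0(1+O(n^{-1/4}))$ and $p_j=q_j*\Pi$.

We check (\ref{goal}). By scaling, $\int(\Gamma_{\sqrt h}')^2/\varphi\leqslant C/h$, and (\ref{cs}) handles this part of the perturbation. For the other part, note that $|\Gamma_{x_0}'|\leqslant C\,\nu'*\varphi$. Let $\Pi'$ be the law of $J'_h$. Write $\varphi*\Pi'=\sum_i\pi_ig_i$, where $\pi_i$ is the probability of $i$ jumps and $g_i$ is the corresponding conditional density. Then $h\,\nu'*\varphi*\Pi'=\sum_ii\pi_ig_i$, and so
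\[
\int\frac{(\nu'*\varphi*\Pi')^2}{\varphi*\Pi'}\leqslant h^{-2}\sum_ii^2\pi_i\leqslant\frac Ch .
\]
Applying (\ref{cs}) with the law of $J''_h$ proves the first part of (\ref{goal}). For the second part, $|\langle\cl,\Gamma'_{x_0}*\Pi\rangle|\leqslant Ch^{1/4}$. Integration by parts and Lemma \ref{levy}(b) give
\[
-\langle\cl,\Gamma'_{\sqrt h}*\Pi\rangle=(\Gamma_{\sqrt h}*\Pi)\big([-h^{1/4},h^{1/4}]\big)\to1 .
\]

(ii) Let $\beta:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and equal to zero beyond $x_0$. Extend it by zero to negative arguments. Its second distributional derivative is $\delta_0'+\beta_2$, where $|\beta_2|\leqslant C\nu'$. Fix $d>0$ with $2d<\min(\sigma_0^2,\bar\sigma^2-\sigma_0^2)$, and put
\[
s_j=-\operatorname{sign}\alpha_j,\qquad\gamma_j=\frac{4|\alpha_j|e^{\lambda_0x_0h}}{\lambda_0dh^2}\leqslant C\sup|F'|\,\frac M{\sqrt n}.
\]
Under the stated conditions $\gamma_j\leqslant1$. Set $\sigma_t=\sigma_0$, with one exception. If $J'$ has exactly one jump in the first half of the $j$th interval, of size $\xi$, toss an independent coin with success probability $\gamma_j\beta(\xi)$. On success, set $\sigma_t^2=\sigma_0^2+2s_jd$ during the second half of that interval.

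Let $\Lambda_j$ be the average over $t\in[0,1]$ of the $N(0,h(\sigma_0^2+ts_jd))$ densities. By the heat equation, a success changes the density of $Y_j$ by $\frac12s_jdh\Lambda_j''$. A single first-half jump with size in $\dd\xi\subset[-x_0,x_0]$ has probability $\frac12h\lambda_0e^{-\lambda_0x_0h}\dd\xi$. Let $\Pi^\dagger$ be the law of $L_j$ less the first-half increment of $J'$. Then
\[
p_j-p_0=-\alpha_j\,\beta*\Lambda_j''*\Pi^\dagger=-\alpha_j(\Lambda_j'+\beta_2*\Lambda_j)*\Pi^\dagger,\qquad p_0\geqslant C^{-1}(\varphi+h\,\nu'*\varphi)*\Pi^\dagger .
\]
All variances in $\Lambda_j$ lie between $\frac12\sigma_0^2h$ and $\frac32\sigma_0^2h$. Hence $\int(\Lambda_j')^2/\varphi\leqslant C/h$ and $\int\Lambda_j^2/\varphi\leqslant C$. By (\ref{cs}), $\int(\beta_2*\Lambda_j)^2/(h\,\nu'*\varphi)\leqslant C/h$. One more use of (\ref{cs}) gives the first part of (\ref{goal}). The second part follows as in (i).
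\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Write $\omega_j=w_{j,k}$. These weights are deterministic, and $N^{-1}\sum_j\omega_j^2\to\tau(1-\tau)$.

\emph{Upper bound.} Fix $r>r_*$ and $\psi_1$. Since $h\log K\to c$, Lemma \ref{key} applies to every sequence of models in $\mathcal L_n(\delta_n)$ with $\delta_n\to0$. By Lemma \ref{levy}(d) and the Lindeberg theorem,
\[
n^{-1/2}(\hat S_k-S_k)\Rightarrow N\Big(0,\ \tau(1-\tau)\int\psi^2\dd\nu\Big).
\]
The same holds along subsequences. A diagonal argument then bounds $\lim_\delta\limsup_n\mathcal R_n(\delta)$ by the expected loss under this normal law. Let $r\downarrow r_*$, and let the support of $\psi_1$ shrink to $[-1,1]$.

\emph{Lower bound, Step 1: reduction.} Fix $\delta>0$. Modify $J^0$ as follows: drop its very large jumps and its compensated very small jumps, smooth the L\'evy measure, and add a small multiple of $(1+|x|)^{-2}\dd x$. The result is a linear drift plus a compound Poisson process whose L\'evy density $f$ is continuous and satisfies
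\[
C^{-1}\leqslant(1+|x|)^2f(x)\leqslant C .
\]
We can keep it within distance $\delta/2$ of $J^0$, with $\int_{|x|\leqslant r_*}x^2f$ as close to $v$ as we like. The linear drift is common to all the models below, so we subtract it from the data. In the rest of the proof, $\Pi$ refers to this compound Poisson process.

Let $g\neq0$ be continuous with compact support in $(-r_*,r_*)$. Put $m_0=\int gf$ and $m_1=\int xgf$. We prove the lower bound with $m_1^2/\int g^2f$ in place of $v$. Letting $g$ approach $x\ind\{|x|<r_*\}$ in $L^2(f)$ then finishes the proof.

\emph{Step 2: ingredients.} Choose $\sigma_1<\bar\sigma$ and $0<\rho<\rho'$ such that $g$ is supported in $(-2\rho,2\rho)$ and $2\rho'<\sigma_1\sqrt{2c}$. Choose $0<\sigma_2<\sigma_1$ with $(\rho'-\rho)^2>2\sigma_2^2c$. Let $\varphi_i$ be the $N(0,\sigma_i^2h)$ density, and let $\bar\varphi_2$ be $\varphi_2$ conditioned on $|x|\leqslant\rho'-\rho$. Put $\eta=n^{-1/4}$. Since $\rho'^2/(2\sigma_1^2c)<1/4$, there is $\gamma>0$ with
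\begin{equation}\label{cover}
\varphi_1(x)\geqslant\eta\,n^{\gamma}\ \text{ for }|x|\leqslant\rho',\qquad\varphi_1(x)\geqslant\eta^2n^{\gamma}\ \text{ for }|x|\leqslant4\rho/3 .
\end{equation}

Next we factor the outer part of $gf$ as a convolution. Let $\Delta=\delta_\rho+\delta_{-\rho}-2\delta_0$. Define $a(x)=(gf)(x+\rho)$ for $x\geqslant\rho/3$ and $a(x)=(gf)(x-\rho)$ for $x\leqslant-\rho/3$. Complete $a$ continuously in between so that $\int a=\int xa=0$. Then $a$ is supported in $[-\rho,\rho]$, and $a*\Delta=gf$ for $|x|\geqslant4\rho/3$. Thus $b=gf-a*\Delta$ is bounded and supported in $[-4\rho/3,4\rho/3]$, with $\int b=m_0$ and $\int xb=m_1$.

Finally, put
\[
q=\tfrac34\varphi_2+\tfrac14\varphi_1,\qquad H=\tfrac43\sum_{i\geqslant0}(-\tfrac13)^i\,N\big(0,i(\sigma_1^2-\sigma_2^2)h\big).
\]
The signed measure $H$ has mass one and satisfies $H*q=\varphi_2$.

We use the weighted norms $\|u\|_\infty=\sup_x(1+|x|)^2|u(x)|$ and $\|G\|_1=\int(1+|x|)^2\dd|G|$. The second is submultiplicative under convolution, and $\|u*G\|_\infty\leqslant\|u\|_\infty\|G\|_1$. We have $\|H\|_1\leqslant C$ and $\|\varphi_2-\bar\varphi_2\|_1=O(1/n)$. The weighted mass of $|H|$ and of $\bar\varphi_2$ outside any neighborhood of zero tends to zero. Since $a*\Delta$ is continuous with compact support, it follows that
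\begin{equation}\label{approx}
\|a*\Delta*\bar\varphi_2*H-a*\Delta\|_\infty\to0 .
\end{equation}

\emph{Step 3: the models.} Fix $\theta\in\R$. Under $\PP_\theta$, let $J$ be compound Poisson with L\'evy density $f+\theta\eta\,a*H$. Since $|a*H|\leqslant Cf$, this density is positive for large $n$ and converges to $f$ in $L^1$. Let the $Y_j$ be independent of each other and of $J$, with densities
\begin{equation}
q_{\theta,j}=q+\eta\,\omega_j\,\Delta*\bar\varphi_2-\theta\eta h\;a*\bar\varphi_2+\theta\eta^2h\,\omega_j\,(b-m_0\bar\varphi_2).
\end{equation}
Each $q_{\theta,j}$ has integral one and mean $\theta\eta^2h\omega_jm_1$. By (\ref{cover}) and $h^{-1}=O(\log n)$, we have $q_{\theta,j}=\frac34\varphi_2+\frac14\varphi_1(1+o(1))$ uniformly in $x$ and $j$.

These densities arise from a model in $\mathcal L_n(\delta)$ for large $n$. At the start of each interval, toss an independent coin. With probability $3/4$, use the volatility $\sigma_2$ and no drift. Otherwise use the volatility $\sigma_1(1+o(1))$ provided by Lemma \ref{bass}, together with the constant drift $4\theta\omega_jm_1n^{-1/2}$.

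\emph{Step 4: cancellation.} Put $V=\theta\eta h\,a*H$ and $e^{*V}=\sum_{i\geqslant0}V^{*i}/i!$. Since $V$ has mass zero, $L_j$ has law $e^{*V}*\Pi$ under $\PP_\theta$. So $Z_j$ has density $p_{\theta,j}=q_{\theta,j}*e^{*V}*\Pi$. Expand
\[
q_{\theta,j}*e^{*V}-q_{0,j}=(q_{\theta,j}-q_{0,j})+q_{0,j}*V+(q_{\theta,j}-q_{0,j})*V+q_{\theta,j}*(e^{*V}-\delta_0-V).
\]
The last two terms are $O(\eta^2h^2)$ in $\|\cdot\|_\infty$. Because $H*q=\varphi_2$, the first two add up to
\[
\theta\eta h\;a*(\varphi_2-\bar\varphi_2)+\theta\eta^2h\,\omega_j\big(a*\Delta*\bar\varphi_2*H+b-m_0\bar\varphi_2\big).
\]
The first summand here is $O(\eta h/n)$ in $\|\cdot\|_\infty$. By (\ref{approx}) and $a*\Delta+b=gf$, we conclude that
\begin{equation}\label{pert}
p_{\theta,j}-p_{0,j}=\theta n^{-1/2}h\,\big\{\omega_j(gf-m_0\bar\varphi_2)+o(1)f\big\}*\Pi,
\end{equation}
where $o(1)$ denotes a function that tends to zero uniformly in $x$ and $j$.

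\emph{Step 5: local asymptotic normality.} We have $f*f\leqslant Cf$. Expanding $\Pi$ in the number of jumps therefore gives $|u*\Pi-u|\leqslant Chf$ whenever $|u|\leqslant f$. The same expansion gives, uniformly in $j$,
\[
p_{0,j}\geqslant C^{-1}(\varphi_2+hf),\qquad\bar\varphi_2*\Pi\leqslant Cp_{0,j},\qquad p_{0,j}(x)/h\to f(x)\ \text{ for each }x\neq0 .
\]
By (\ref{pert}), $p_{\theta,j}/p_{0,j}=1+\theta n^{-1/2}(\omega_js_j+\varepsilon_{\theta,j})$, where
\[
s_j=\frac{h\,(gf-m_0\bar\varphi_2)*\Pi}{p_{0,j}}=\frac{hgf}{p_{0,j}}+O(h),\qquad|\varepsilon_{\theta,j}|\leqslant o(1)\,\frac{hf}{p_{0,j}} .
\]
Both functions are uniformly bounded and have mean zero under $p_{0,j}$. By dominated convergence, $\E_0s_j(Z_j)^2=h(\int g^2f+o(1))$ and $\E_0\varepsilon_{\theta,j}(Z_j)^2=o(h)$, uniformly in $j$. A second-order expansion of the logarithm and the Lindeberg theorem give, under $\PP_0$,
\begin{equation}\label{lan}
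\sum_j\log\frac{p_{\theta,j}}{p_{0,j}}(Z_j)=\theta\Lambda_n-\tfrac12\theta^2I+o_p(1),\qquad\Lambda_n\Rightarrow N(0,I),
\end{equation}
where $\Lambda_n=n^{-1/2}\sum_j\omega_js_j(Z_j)$ and $I=\tau(1-\tau)\int g^2f$.

\emph{Step 6: a filter estimates $\theta$.} Let $T=\sum_j\omega_j\cl(Z_j)$ and $\lambda=\tau(1-\tau)m_1$. By independence and Lemma \ref{levy}(c), $\operatorname{Var}_\theta(S_k-T)=o(n)$. By Step 3, $\E_\theta S_k=\lambda\theta\sqrt n+o(\sqrt n)$. By (\ref{pert}), $|\E_\theta T-\E_0T|\leqslant CNh^{1/4}\,hn^{-1/2}=o(\sqrt n)$. For any filter, the statistic $U_n=n^{-1/2}(\hat S_k-T+\E_0T)$ therefore satisfies
\[
n^{-1/2}(\hat S_k-S_k)=U_n-\lambda\theta+o_p(1)\quad\text{under }\PP_\theta .
\]
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, under (\ref{lan}), any statistics $U_n$ obey
\[
\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}\E_\theta\,\ell(U_n-\lambda\theta)\geqslant\E\,\ell(\lambda I^{-1/2}\zeta).
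\]
The loss $\ell$ is uniformly continuous, and $\lambda^2/I=\tau(1-\tau)m_1^2/\int g^2f$. This is the bound announced in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
By Gronwall's inequality, $\sup_t|y_t|=O_p(\sqrt n)$, and so $\sup_t|\mu_t|=O_p(n^{-1/2})$. Clipping $\mu$ at $\pm\bar\mu n^{-1/2}$ preserves the model class. For large $\bar\mu$, it changes the paths only on an event of small probability. We may therefore assume A1.

Write $\hat\sigma_t=\hat\sigma_j$ on $(t_{j-1},t_j]$. By Lemma \ref{levy}(c), $\E|(Z_i^2\wedge\sqrt h)-Y_i^2|=o(h)$. Moreover, $Y_i^2-\int_{t_{i-1}}^{t_i}\sigma_s^2\dd s$ is a martingale difference with variance $O(h^2)$, plus a term of order $h^{3/2}$ in $L^1$. Thus, for $j>m$, $\hat\sigma_j^2$ differs from the average of $\sigma^2$ over the preceding $m$ intervals by $o(1)$ in $L^1$, uniformly in $j$. Since $(m+1)h\leqslant2\sqrt h$, A3 gives $n^{-1}\E\int_0^n|\hat\sigma_t^2-\sigma_t^2|\dd t\to0$. Put $\hat U_k=\sum_{j\leqslant k}\hat\sigma_j^{-2}Y_j$. Then the volatility bounds and Doob's inequality yield
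\[
\max_k|\hat I_k-I_{t_k}|=o_p(n),\qquad\max_k|\hat U_k-U_{t_k}|=o_p(\sqrt n).
\]

We have $S_k/\underline\sigma^2=\hat U_k-\hat I_k(y_n-y_0)/n$ and $|\hat I_{k(\tau)}-\tau\hat I_N|\leqslant Ch$. Theorem \ref{thm1} therefore gives, uniformly in $\tau$,
\[
x(\tau)=\hat I_N^{-1/2}(\hat U_{k(\tau)}-\tau\hat U_N)+o_p(1).
\]
Since $I$ has slope at least $\bar\sigma^{-2}$, we have $\sup_\tau|t_{k(\tau)}-t(\tau)|=o_p(n)$. The processes $(n^{-1/2}U_{ns})_{s\leqslant1}$ are tight in $C[0,1]$. Hence $\sup_\tau|x(\tau)-x^*(\tau)|=o_p(1)$.

The martingale part of $U$ has quadratic variation $I$. By the Dambis--Dubins--Schwarz theorem it equals $B(I_t)$ for a Brownian motion $B$, whatever the dependence between $\sigma$ and $W$. As $I_n/n$ converges to a positive constant, its contribution to $x^*$ converges weakly to $B^\circ$. The drift contributes zero under $\mathcal H_0$, and a function with bounded Lipschitz constant otherwise. So $x^*$ is tight, and every limit point is almost surely nonconstant on $[0,\tau_0]$. The PWY functional is continuous at such paths in the uniform norm, and the remaining claims follow.
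\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} Amorino, C. and A. Gloter (2020). Contrast function estimation for the drift parameter of ergodic jump diffusion process. \emph{Scandinavian Journal of Statistics} 47, 279--346.

\bibitem{Bass} Bass, R. F. (1983). Skorokhod imbedding via stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XVII}, 221--224. Springer.

\bibitem{BYZ} Boswijk, H. P., J. Yu, and Y. Zu (2024). Testing for explosiveness in financial asset prices using high-frequency volatility. arXiv:2405.02087.

\bibitem{CT} Cavaliere, G. and A. M. R. Taylor (2008). Time-transformed unit root tests for models with non-stationary volatility. \emph{Journal of Time Series Analysis} 29, 300--330.

\bibitem{DH} Delaigle, A. and P. Hall (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society, Series B} 78, 231--252.

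\bibitem{GLM} Gloter, A., D. Loukianova, and H. Mai (2018). Jump filtering and efficient drift estimation for L\'evy-driven SDEs. \emph{Annals of Statistics} 46, 1445--1480.

\bibitem{GI} Gonz\'alez C\'azares, J. and J. Ivanovs (2021). Recovering Brownian and jump parts from high-frequency observations of a L\'evy process. \emph{Bernoulli} 27, 2413--2436.

\bibitem{HLZ} Harvey, D. I., S. J. Leybourne, and Y. Zu (2019). Testing explosive bubbles with time-varying volatility. \emph{Econometric Reviews} 38, 1131--1151.

\bibitem{JT} Jacod, J. and V. Todorov (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. \emph{Annals of Statistics} 42, 1029--1069.

\bibitem{Man} Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scandinavian Journal of Statistics} 36, 270--296.

\bibitem{PWY} Phillips, P. C. B., Y. Wu, and J. Yu (2011). Explosive behavior in the 1990s Nasdaq: When did exuberance escalate asset values? \emph{International Economic Review} 52, 201--226.

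\bibitem{Sato} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem{SY} Shimizu, Y. and N. Yoshida (2006). Estimation of parameters for diffusion processes with jumps from discrete observations. \emph{Statistical Inference for Stochastic Processes} 9, 227--277.

\bibitem{VW} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{XLTK} Xu, G., H. Liu, L. Tong, and T. Kailath (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43, 2982--2993.

\end{thebibliography}

\end{document}
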